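# CAPACITOR KALEIDOSCOPES: SHARP LIMITS OF EXACT CONFINEMENT WITH FINITELY MANY PLATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacitor Chain Field Matching (C²FM) confines electrostatic field lines by using infinitely many mirror copies of $D$-dimensional data. Its finite truncations do so only approximately. We determine what finitely many charges can do exactly. First, four non-parallel plates already give exact, forward-oriented transport. Second, we consider all schemes that confine the field of each source–target pair to one fixed open cell by a finite neutral system of charges, with the auxiliary charges outside the closed cell. For $D\ge2$ and any number of augmented dimensions, we prove that every such scheme is the image system of a finite reflection group. For generic data, its lines reach distance $R$ with probability of order $R^{-k}$, for an explicit integer $k$. With fewer than $2^{D+1}$ plates, $k=1$ and the expected line length is generically infinite. For $D\ge9$, we have $k\le4$ unless order $D^2$ dimensions are added, and $k\le8$ however many are added. Constructions attain the plate count, the order $D^2$, and the exponents 4 and 8.

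| Goal | Necessary | Sufficient |
|---|---|---|
| Exact confinement, $n=D+1$ | plate hyperplanes intersect | 4 plates |
| $k\ge2$ (finite expected length) | $2^{D+1}$ plates, for every $n$ | $2^{D+1}$ plates, $n=D+1$ |
| $k\ge4$ | | $n=D+1$ |
| $k\ge5$ | $n\ge\binom{D+1}{2}-1$ | some $n\le16D^2$, with $k\ge6$ |
| $k\ge7$ | $n\ge\binom{D+2}{3}-1$ | some finite $n$, with $k=8$ |
| $k\ge9$ | impossible | |

Table 1: Finite confining schemes (Definition 3.3) for $D\ge9$. The augmented space is $\mathbb R^n$.

## 1 INTRODUCTION

Electrostatic generative models treat data as charge and draw samples by following field lines (Xu et al., 2022; 2023). Electrostatic Field Matching (Kolesov et al., 2025, EFM) connects two distributions by placing them on the plates of a capacitor. Some of its lines leave the gap between the plates, which complicates sampling.

Capacitor Chain Field Matching (Anonymous, 2027, C²FM) prevents this by repeating the plates periodically. Two difficulties remain. The exact construction is infinite, so it is truncated. The field lines are also wide, and its authors attribute part of the training cost to this. They suggest adding dimensions, which lightens the tails of the training kernel.

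We ask how far these two points can be improved together. Can finitely many charges confine the field exactly, and how narrow can the field lines then be? We allow the auxiliary charges to have arbitrary positions and magnitudes, depending arbitrarily on the source–target pair.

Our **contributions** are summarized in Table 1:

- We replace the chain by finitely many mirror images and prove exact transport. Four plates suffice to keep forward orientation (§3.1).
- We prove that, for $D\ge2$, there are no other finite confining schemes. No regularity of the cell is assumed (§3.2).
- We compute the tails of the field lines and derive lower bounds for all finite confining schemes, together with constructions that meet them (§3.3).

## 2 BACKGROUND

We fix notation in §2.1, describe the chain in §2.2, and recall reflection groups in §2.3.

### 2.1 Electrostatics

Throughout, $D\ge2$, $s\ge1$ and $n=D+s$.

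**The electrostatic field.** A compactly supported signed measure $\mu$ on $\mathbb R^n$ has potential and field

$$\varphi(x)=\frac1{(n-2)S_{n-1}}\int\frac{d\mu(y)}{\|x-y\|^{n-2}},\qquad E=-\nabla\varphi,$$

where $S_{n-1}$ is the area of the unit sphere. Then $\operatorname{div}E=\mu$. A *system* is a finite signed combination of point masses. It is *neutral* if its total charge is zero.

**Electric field lines.** Field lines are the maximal nonconstant solutions of $\dot x=E(x)$ away from the charges. We weight families of lines by their flux.

**Plates.** The source plate $A$ and the target plate $B$ are disjoint, flat, relatively open $D$-dimensional discs in $\mathbb R^n$. The data distributions $\mathbb P$ and $\mathbb Q$ are probability measures with compact support in $A$ and $B$.

### 2.2 Capacitor Chain Field Matching (C²FM)

C²FM takes $s=1$ and alternates copies of $\mathbb P$ and $-\mathbb Q$ on equally spaced parallel hyperplanes. Each hyperplane is a mirror of the configuration. The slab between two neighbouring plates therefore traps the lines, whatever the data are.

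**Limitations of C²FM.**

1. **Truncation.** Keeping $2C+1$ capacitors gives field error $O(C^{-D})$. The accompanying transport bound needs further assumptions along each trajectory (Anonymous, 2027, Theorems B.1 and B.2).
2. **Width.** The slab is unbounded, and confinement does not limit how far a line travels inside it.

### 2.3 Reflection groups

We use the following facts (Humphreys, 1990, Chapters 1–3). The mirrors of a finite reflection group $W\subset O(n)$ cut $\mathbb R^n$ into open convex cones called *chambers*. A closed chamber meets every orbit exactly once. Its wall normals are linearly independent, and no wall reflection is generated by the others. The stabilizer of one of its points is generated by the reflections in the walls through that point.

The space splits orthogonally into fixed lines and irreducible factors. A factor of rank $m\ge9$ has type $\mathsf A_m$, $\mathsf B_m$ or $\mathsf D_m$. The first permutes $m+1$ coordinates that sum to zero. The other two permute $m$ coordinates up to sign. The invariants of $\mathsf B_m$ are the polynomials in the power sums $\sum_i x_i^{2j}$.

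## 3 CAPACITOR KALEIDOSCOPES

Two parallel mirrors produce infinitely many images, whereas two mirrors meeting at angle $\pi/N$ produce finitely many. We apply this classical observation to the plates, and then show that finite mirror arrangements exhaust the possibilities.

### 3.1 Main theoretical construction

A *kaleidoscope* consists of a finite reflection group $W$, possibly trivial, a chamber $K$, and plates $A,B\subset\overline K$. If $s=1$, we require $A,B\subset\partial K$. Its charge distribution is

$$\mu=\sum_{w\in W}w_\#(\mathbb P-\mathbb Q).\tag{1}$$

Its *number of plates* is the number of distinct discs $wA$ and $wB$.

**Theorem 3.1 (Transport theorem).** *In a kaleidoscope, flux defines a probability measure on the field lines in $K$. Almost every line runs from $A$ to $B$. Its starting point has law $\mathbb P$ and its endpoint has law $\mathbb Q$. If $s=1$ and $\mathbb P$ has a smooth density, the endpoint is a deterministic function of the starting point.*

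**Theorem 3.2 (Only forward-oriented field lines).** *Let $s=1$, $N\ge2$, and let $\theta$ be the polar angle in the first two coordinates. Let $W$ be generated by the reflections in $\theta=0$ and $\theta=\pi/N$, together with any finite reflection group of the remaining coordinates. Let $K\subset\{0<\theta<\pi/N\}$, $A\subset\{\theta=0\}$ and $B\subset\{\theta=\pi/N\}$. Then $\theta$ increases strictly along every field line in $K$.*

Both proofs are in Appendix A.

**Four plates.** Shift the data $(a,y)\in\mathbb R\times\mathbb R^{D-1}$ so that $a>0$. Put each source sample at $(\pm a,0,y)$ and each target sample at $(0,\pm a,y)$. This is the case $N=2$. The transport is exact and forward-oriented, and nothing has to be truncated.

### 3.2 Rigidity of finite confinement

One might hope that curved walls or nonlinearly distorted copies would do better. The next definition allows both.

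**Definition 3.3 (Finite confining scheme).** A scheme consists of an open *cell* $\Omega\subset\mathbb R^n$, plates $A,B\subset\overline\Omega$, and a finite neutral system $\mu_{p,q}$ for each $(p,q)\in A\times B$, such that:

1. $\mu_{p,q}$ has a positive charge at $p$, a negative charge at $q$, and no other charge in $\overline\Omega$;
2. every field line of $\mu_{p,q}$ that meets $\Omega$ lies in $\Omega$.

If $s=1$, we require $A,B\subset\partial\Omega$, as in C²FM.

The systems need not depend continuously on $(p,q)$, and their sizes need not be bounded. Every kaleidoscope gives a scheme, with $\Omega=K$.

**Theorem 3.4 (Rigidity).** *For every finite confining scheme there is, after a choice of origin, a kaleidoscope with the same plates such that*

$$\mu_{p,q}=c_{p,q}\sum_{w\in W}(\delta_{wp}-\delta_{wq}),\qquad c_{p,q}>0,$$

*for all $(p,q)\in A\times B$.*

The proof is in Appendix B. The factor $c_{p,q}$ does not change the lines of $\mu_{p,q}$. Normalizing it to one and superposing over the data gives (1), so we identify schemes with kaleidoscopes from now on.

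All mirrors of a finite group share a point. Hence, for $s=1$, no finite confining scheme has its plates in distinct parallel hyperplanes. Moving or reweighting the outer copies of a truncated chain cannot restore exact confinement.

### 3.3 Width of the field lines

The *tail exponent* $k$ is the least degree of a homogeneous $W$-invariant harmonic polynomial that is not constant on $A\cup B$. We call $(\mathbb P,\mathbb Q)$ *generic* if some invariant harmonic $h$ of that degree has $\int h\,d\mathbb P\ne\int h\,d\mathbb Q$. Almost every pair of point masses is generic.

**Theorem 3.5 (Tail law).** *The exponent $k$ is finite. For a flux-distributed line in $K$,*

$$\Pr\Big(\sup_t\|x(t)\|>R\Big)=cR^{-k}+O(R^{-k-1})\qquad(R\to\infty),$$

*where $c>0$ exactly when $(\mathbb P,\mathbb Q)$ is generic. The expected length is infinite exactly when $k=1$ and $(\mathbb P,\mathbb Q)$ is generic.*

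**Theorem 3.6 (Lower bounds).** *Every finite confining scheme satisfies the following.*

1. *If $k\ge2$, it has at least $2^{D+1}$ plates.*
2. *If $D\ge9$ and $k>2t$ for an integer $t\ge1$, then $n+1\ge\binom{D+t-1}{t}$.*
3. *If $D\ge9$, then $k\le8$.*

**Theorem 3.7 (Constructions).** *For plates of any prescribed radius, there are kaleidoscopes with:*

1. *$k=2$, $n=D+1$, exactly $2^{D+1}$ plates, and only forward-oriented lines;*
2. *$k\ge4$ and $n=D+1$;*
3. *$k\ge6$ and $n\le16D^2$, if $D\ge9$;*
4. *$k=8$ and some finite $n$, if $D\ge9$.*

Theorem 3.5 is proved in Appendix A, and the other two in Appendix C.

Take $D=768$, the dimension of the C²FM image experiments. One added dimension achieves $k=4$. No finite confining scheme does better with fewer than $294{,}527$ added dimensions, and none ever exceeds $k=8$.

## 4 RELATION TO OTHER METHODS

Confinement of generative field lines by mirror copies is due to Anonymous (2027). Our proof of Theorem 3.2 adapts their maximum-principle argument. Interaction Field Matching (Manukhov et al., 2026) obtains forward-oriented lines by giving up Coulomb's law, and Shlenskii et al. (2026) identify its forward-only case with flow matching. Our bounds concern Coulomb fields only.

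Image systems for wedges and chambers are classical. Keller (1953) studied which domains bounded by planes can be treated by repeated reflection. Olshanii et al. (2019) construct conductor problems from four-dimensional reflection groups, and observe that all known finite image solutions come from such groups. Theorem 3.4 proves a converse of this kind for insulating walls. It assumes no rule for generating the images, and it uses sources on the plates only.

The use of complex isotropic cones to obstruct reflection laws comes from work such as Ebenfelt & Khavinson (1996), who study point-to-point reflection of harmonic functions. It is also known that the Neumann function of a ball needs a line of images (Dassios & Sten, 2012).

Appendix C uses established ideas on spherical designs: the dimension bound of Delsarte et al. (1977), the link between orbits and invariant harmonics (Goethals & Seidel, 1981), and designs from Kerdock codes. The number 8 reflects the known fact that designs made of signed-permutation orbits have strength at most 7 (Bajnok, 2007). Our contribution is to show that these constraints govern every finite confining scheme.

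## 5 DISCUSSION AND LIMITATIONS

Four plates remove the truncation error of C²FM, but polynomial tails persist in every finite confining scheme. Finiteness matters here, since the infinite image lattice of a box has a bounded cell. Our bounds do not cover approximate confinement or cells that change with the data. They concern exact field lines, and we have trained no networks.

Plate count is not a lower bound on running time. The group in Theorem 3.7(1) consists of all sign changes. For it, Euler's integral gives

$$\sum_{w}\|x-wy\|^{2-n}=\frac{1}{\Gamma(n/2-1)}\int_0^\infty t^{n/2-2}e^{-t(\|x\|^2+\|y\|^2)}\prod_{i=1}^n2\cosh(2tx_iy_i)\,dt,$$

whose integrand costs $O(n)$ operations.

Some restriction on $D$ is needed for $k\le8$. The exceptional group $\mathsf H_4$ has basic invariants of degrees $2,12,20,30$, so it gives $k\ge12$ at $D=3$. We do not determine the least $n$ that gives $k=8$, and we prove forward orientation only for the groups in Theorem 3.2.

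## A PROOFS OF THE TRANSPORT THEOREMS

A plate is relatively open, so it lies in every wall of $K$ that it meets. All its points therefore have the same stabilizer, and its other copies avoid $\overline K$. By symmetry, $E$ is tangent to every mirror away from the charges. The field is locally integrable, and neutrality gives $\|E\|=O(\|x\|^{-n})$.

**Proof of Theorem 3.1.** Let $\zeta\in C_c^1(\mathbb R^n)$. Extend $\zeta|_{\overline K}$ to a $W$-invariant Lipschitz function and test $\operatorname{div}E=\mu$ against it. Dividing by $|W|$ gives

$$\int_KE\cdot\nabla\zeta\,dx=\int\zeta\,d\mathbb Q-\int\zeta\,d\mathbb P.\tag{2}$$

**The flux measure.** The potential decreases strictly along lines, so a line meets each level set at most once. The regular part of a level set carries the measure $\|E\|\,dS$. By flux conservation, two such measures agree on the lines that meet both levels. The rational levels thus define a $\sigma$-finite measure $\Lambda$ on the lines in $K$.

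The charge-free part of $K$ is connected. There $E$ is analytic and, by (2), not identically zero, so its zeros form a null set. In a flow box, volume equals flux times time. Hence

$$\int d\Lambda\int g(x(t))\,dt=\int_Kg\,dx\tag{3}$$

for nonnegative or integrable $g$.

**Lines have their ends on the charges.** An unbounded line that meets a fixed ball crosses every distant shell $R<\|x\|<R+1$. The integral of $\|E\|$ over this shell is $O(1/R)$, so by (3) unbounded lines are negligible. Again by (3), almost every line has finite duration and length in each ball. It therefore has two endpoints, both reached in finite time. By ODE uniqueness, it cannot reach an uncharged point of a mirror. Both endpoints lie in $\operatorname{supp}\mathbb P\cup\operatorname{supp}\mathbb Q$.

**Lines do not end on the source.** Let $d$ be the distance to the affine span of $A$. Let $O$ be a bounded neighbourhood of $\operatorname{supp}\mathbb P$ at positive distance from the other charges. The charge on $A$ contributes a nonnegative amount to $E\cdot\nabla d$. The remaining contribution is bounded on $O$. If $s=1$, it is $O(d)$ by mirror symmetry. For every $s$, the negative part therefore satisfies

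$$\frac1\varepsilon\int_{O\cap\{0<d<\varepsilon\}}(E\cdot\nabla d)^-\,dx=O(\varepsilon).$$

Almost every line spends zero time in $\{d=0\}$. If such a line ends on $\operatorname{supp}\mathbb P$, the corresponding integral along it is at least 1 for all small $\varepsilon$. By (3) and Fatou's lemma, these lines are negligible. Likewise, almost no line starts on $\operatorname{supp}\mathbb Q$.

**The marginals.** By (3), the left side of (2) is $\int[\zeta(\text{end})-\zeta(\text{start})]\,d\Lambda$. Taking $\zeta$ to vanish on either support identifies the two marginals. In particular, $\Lambda$ has mass one.

If $s=1$ and $\mathbb P$ has a smooth density, the field extends smoothly to $A$ from inside $K$. Its normal component there equals that density. Exactly one line starts from each point of positive density. □

**Proof of Theorem 3.2.** By linearity and the reflection $\theta\mapsto\pi/N-\theta$, it suffices to treat the dihedral orbit of one positive charge $p=(a,0,y)$ with $a>0$. The function

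$$v=-\partial_\theta\varphi=E\cdot(-x_2,x_1,0)$$

is harmonic in the wedge $0<\theta<\pi/N$. It vanishes at infinity and on the boundary, except at $p$. The charge at $p$ contributes a positive multiple of $ax_2\|x-p\|^{-n}$, which is positive and unbounded. The other charges together contribute a function that is continuous and zero at $p$. The strong minimum principle gives $v>0$. □

**Proof of Theorem 3.5.** Write $x=r\eta$ with $\|\eta\|=1$. For large $r$, the multipole expansion of (1) is

$$\varphi=\sum_{l\ge1}r^{2-n-l}h_l(\eta),\qquad h_l=\frac{|W|}{2l+n-2}\sum_Y\Big(\int Y\,d(\mathbb P-\mathbb Q)\Big)Y.$$

Here $Y$ runs over a basis of the invariant harmonics of degree $l$, orthonormal on the unit sphere. The potential of a nonzero system cannot vanish near infinity, so taking point masses shows that $k$ is finite.

We have $h_l=0$ for $l<k$, and $h_k\ne0$ exactly for generic data. The potential and the radial field satisfy

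$$\varphi=r^{2-n-k}\big(h_k+O(1/r)\big),\qquad E_r=(k+n-2)\,r^{1-n-k}\big(h_k+O(1/r)\big).\tag{4}$$

Put $c=(k+n-2)\int_{K\cap\{r=1\}}h_k^+\,dS$. Since $h_k$ is invariant and has mean zero, $c>0$ exactly when $h_k\ne0$.

For large $R$, almost every line satisfies

$$\int\dot r\,\mathbf 1_{\{R<r<R+1,\ \varphi>0\}}\,dt\ \le\ \mathbf 1_{\{\sup r>R\}}\ \le\ \int(\dot r)^+\,\mathbf 1_{\{R-1<r<R\}}\,dt.$$

The right inequality holds because a line reaching $R$ crosses the shell. For the left one, $\{\varphi>0\}$ is an initial segment of the line. The integral therefore telescopes to a number in $[0,1]$, which is zero unless $\sup r>R$.

Now apply (3) and (4). The signs of $\varphi$ and $h_k$ differ only where $h_k=O(1/r)$. Hence both outer expressions have expectation $cR^{-k}+O(R^{-k-1})$.

Finally, the expected length is $\int_K\|E\|\,dx$ by (3). The expansion shows that it diverges exactly when $h_1\ne0$. □

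## B PROOF OF THE RIGIDITY THEOREM

We first classify the algebraic hypersurfaces to which the fields can be tangent. We then show that the cell can only be cut off from a charge by such hypersurfaces.

We use standard semialgebraic geometry (Bochnak et al., 1998). A semialgebraic set is a finite disjoint union of connected analytic semialgebraic submanifolds, called *Nash pieces*. The frontier of each piece has smaller dimension than the piece. A semialgebraic family of nonempty sets has a semialgebraic selection, which is analytic on a dense open set.

We also use the **mirror principle**: if the field of a system is tangent to an open part of a hyperplane, then the reflection $\tau$ in that hyperplane preserves the system. Indeed, $\varphi-\varphi\circ\tau$ has zero Cauchy data there, so it vanishes identically.

### B.1 Tangent hypersurfaces

Let $\Sigma$ be a Nash piece of dimension $n-1$. Call $y\in\mathbb R^n$ a *pole* of $\Sigma$ if some system with a nonzero charge at $y$ has its field tangent to $\Sigma$ away from the charges.

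**Lemma B.1.** *Suppose that the poles of $\Sigma$ include a flat two-dimensional disc $U$. Then either $\Sigma$ lies in a hyperplane, or every tangent hyperplane of $\Sigma$ contains every pole.*

*Proof.* Assume that $\Sigma$ lies in no hyperplane. Its complex Zariski closure is an irreducible hypersurface $X=\{F=0\}\subset\mathbb C^n$, with $F$ real and irreducible. Extend the dot product bilinearly and put

$$\rho_y(x)=(x-y)\cdot(x-y),\qquad\Gamma_y=\{\rho_y=0\},\qquad G_y(x)=\nabla F(x)\cdot(x-y).$$

For real $y$, the cone $\Gamma_y$ is irreducible. It differs from $X$, since it has only one real point.

For distinct real $p,y$, let $Z(p,y)=\Gamma_p\cap\Gamma_y$. In suitable coordinates this is $\{x_n=0,\ \sum_{i<n}x_i^2=-\|p-y\|^2/4\}$. It is smooth, irreducible and of dimension $n-2$, and it spans the bisector of $p$ and $y$. Consequently:

(★) An irreducible variety of dimension $n-2$ lies on at most two cones $\Gamma_y$ with $y$ real.

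We first prove that $G_p=0$ on $X$ for all $p\in U$. Suppose not. The common zeros of these functions then form a proper subvariety $X_0\subset X$, which contains the singular points of $X$.

**Step 1: general position.** The variety of pairs $(x,p)$ with $x\in X\setminus X_0$, $p$ in the complexified plane of $U$, and $G_p(x)=0$ is smooth. Indeed, $G_p(x)$ is affine and nonconstant in $p$ there. Apply generic smoothness (Hartshorne, 1977, III.10.7) to the projection onto $p$. For $p$ outside a proper algebraic subset, $G_p|_X$ has nonzero differential at each of its zeros in $X\setminus X_0$.

The set $X\cap\Gamma_p$ is empty for only finitely many real $p$. If it is empty, $F$ has no zero on any line of $\Gamma_p$ through $p$, so $F$ is constant on $\Gamma_p$. Any two cones meet, so all such $p$ give the same constant $c$. Each of their polynomials $\rho_p$ then divides $F-c$.

The components of $X\cap\Gamma_p$ have dimension $n-2$. By (★), only finitely many $p$ give a component inside $X_0$. Shrink $U$ to avoid all these exceptions.

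**Step 2: singularities must cancel.** Fix $p\in U$. Take a tangent system with nonzero charges $\alpha_j$ at distinct points $y_0=p,y_1,\dots,y_m$. Tangency says that

$$\sum_jT_j=0\ \text{ on }\Sigma,\qquad T_j=\alpha_jG_{y_j}\rho_{y_j}^{-n/2}.$$

The product of all signed sums $\pm T_0\pm\dots\pm T_m$ is a polynomial in the rational functions $T_j^2$. It vanishes on $\Sigma$, hence on $X$. So some signed sum vanishes at each point, and

$$|T_0|\le\sum_{j\ge1}|T_j|\qquad\text{on }X\setminus\textstyle\bigcup_j\Gamma_{y_j}.\tag{5}$$

Suppose that $x_0\in(X\setminus X_0)\cap\Gamma_p$ lies on none of the other cones. Then (5) gives $|G_p|=O(|\rho_p|^{n/2})$ on $X$ near $x_0$. Since $n>2$, both $G_p|_X$ and its differential vanish at $x_0$. This contradicts Step 1.

Hence each component of $X\cap\Gamma_p$ lies on another cone, and so equals $Z(p,y_j)$ for some $j\ge1$.

**Step 3: varying the pole.** The condition that $y\ne p$ and $Z(p,y)\subset X$ is semialgebraic. After shrinking $U$, we can choose an analytic solution $y=y(p)$. Let $\tau$ be the reflection exchanging $p$ and $y$, and let $\sigma$ be its linear part.

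Take $x\in Z(p,y)\setminus X_0$ and put $\xi=x-p$, so that $x-y=\sigma\xi$. These two vectors are independent, and

$$\nabla F(x)=a(x-p)+b(x-y),\qquad(a,b)\ne(0,0).$$

Move $p$ in $U$ with velocity $v$. By the implicit function theorem, $x$ can follow along $Z(p,y(p))\subset X$. Differentiating $\rho_p=\rho_y=F=0$ gives

$$a\,(\xi\cdot v)+b\,\big(\xi\cdot\sigma\,dy(v)\big)=0.$$

For independent directions $v_1,v_2$ and $w_i=\sigma\,dy(v_i)$, it follows that

$$(\xi\cdot v_1)(\xi\cdot w_2)-(\xi\cdot v_2)(\xi\cdot w_1)=0.$$

The multiples of these vectors $\xi$ are dense in $\Gamma_0$. The left side is therefore a constant multiple of $\xi\cdot\xi$. A nonzero real $\xi$ orthogonal to $v_1,v_2$ shows that the constant is zero. Unique factorization then gives $w_i=\kappa v_i$. Thus $dy(v)=\kappa\sigma v$ for a real analytic function $\kappa(p)$.

**Step 4: $X$ is a sphere.** Put $H_p=\rho_{y(p)}-\kappa(p)\rho_p$, a nonzero polynomial in $x$. Using $\sigma(x-y)=\tau x-p$, we get

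$$\partial_vH_p=2\kappa\,(x-\tau x)\cdot v-(\partial_v\kappa)\rho_p,\qquad x-\tau x=\frac{\rho_p-\rho_y}{\|y-p\|^2}\,(y-p),$$

where $\partial_v$ differentiates in $p$. So $H_p$ and its first derivatives lie in the plane $\Pi_p=\operatorname{span}(\rho_p,\rho_{y(p)})$. The projective map $p\mapsto[H_p]$ has rank at most one.

Suppose that the rank is one somewhere. Locally the image is then a curve, with tangent line $\Pi_p$ at $[H_p]$. The fibres are curves in $U$, and $\Pi_p$ is constant along them. Its common zero set $Z(p,y(p))$ is then the same for infinitely many $p$, contrary to (★).

Thus $[H_p]=[H]$ is constant. By (★), $H$ vanishes on infinitely many distinct subvarieties of $X$ of dimension $n-2$. Hence $F$ divides $H$. The quadratic part of $H$ is a multiple of $x\cdot x$, and $F$ is not affine, so $X$ is a sphere.

**Step 5: spheres are impossible.** Normalize $F=x\cdot x-1$ and choose $p\in U$ with $\|p\|\notin\{0,1\}$. Put $p^*=p/\|p\|^2$. On $X$,

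$$\rho_p=1+\|p\|^2-2p\cdot x,\qquad\rho_{p^*}=\rho_p/\|p\|^2.$$

By Step 2 and (★), the system has a charge $y_1=p^*$, and none of its other cones contains $Z(p,p^*)$. On $\Sigma$,

$$T_0+T_1=\frac{2\alpha_0(1-p\cdot x)+2\alpha_1\|p\|^n(1-p^*\cdot x)}{\rho_p^{n/2}}=\frac{c_0+c_1\rho_p}{\rho_p^{n/2}}.$$

Here $(c_0,c_1)\ne(0,0)$, because $p\ne p^*$. Repeat the proof of (5) with $T_0+T_1$ as a single term. It shows that this term is bounded on $X$ near a general point of $Z(p,p^*)$. Since $n>2$, it is unbounded there. This contradiction proves that $G_p=0$ on $X$ for all $p$ in the original disc.

**Step 6: the other poles.** Subtracting two of these identities gives $v\cdot\nabla F=0$ on $X$ for every $v$ parallel to $U$. Comparing degrees gives $v\cdot\nabla F\equiv0$.

Choose a small Nash piece $\Sigma'\subset\Sigma$ around a point where $\nabla F\ne0$. If a system is tangent to $\Sigma$, its small translates parallel to $U$ are tangent to $\Sigma'$. Every pole $y$ of $\Sigma$ thus lies in a disc of poles of $\Sigma'$. Steps 1–5, applied to that disc, give $G_y=0$ on $X$. □

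### B.2 Directions generated by the fields

Fix a scheme. A *bracket* is the field of one of its systems, or an iterated Lie bracket of such fields. It is analytic and semialgebraic away from the finitely many charges involved. Its local flow preserves $\Omega$. To see this, note that the flow of a Lie bracket is a limit of products of commutators, so it preserves the closed complement of $\Omega$ in both time directions.

Choose brackets with $\omega=Y_1\wedge\dots\wedge Y_r\not\equiv0$ and $r$ maximal. Let $\mathcal V$ consist of all fields $Y$ that are analytic off a finite set and satisfy $\omega\wedge Y=0$. By maximality, $\mathcal V$ contains all brackets. The $Y_i$ therefore span an involutive distribution where $\omega\ne0$, and $\mathcal V$ is closed under Lie brackets.

**Lemma B.2.** *For every charge $y$ of every system in the scheme, the radial field $x\mapsto x-y$ belongs to $\mathcal V$.*

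*Proof.* Let $U$ be a flat $D$-dimensional disc. Suppose that each $p\in U$ is a charge of some system whose field lies in $\mathcal V$. We claim that $x-p\in\mathcal V$ for every $p$ in the affine span of $U$.

Shrink $U$ so that $\omega$ is holomorphic on a complex ball around it. Near $p$, the relevant field is $\alpha(x-p)\|x-p\|^{-n}+E'$, with $\alpha\ne0$ and $E'$ analytic. For each coordinate $I$ of the wedge product, we get an identity of analytic germs:

$$\alpha^2\big(\omega\wedge(x-p)\big)_I^2=\rho_p^{\,n}\,(\omega\wedge E')_I^2.$$

Hence $\omega(p+\xi)\wedge\xi=0$ for small complex $\xi$ with $\xi\cdot\xi=0$. Continuation along complex lines makes the range of $\xi$ uniform in $p$. Continuation in $p$ extends the identity to nearby points of the complexified span of $U$.

Take a real $x$ near $U$ and write $x=x_0+z$, where $x_0\in U$ and $z\ne0$ is orthogonal to $U$. For a real unit vector $v$ parallel to $U$, choose

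$$p=x_0+i\|z\|v,\qquad\xi=z-i\|z\|v.$$

The real and imaginary parts give $\omega(x)\wedge z=\omega(x)\wedge v=0$. The claim follows by analyticity.

Apply the claim to $U=A$. By subtraction, $\mathcal V$ contains the constant fields $v$ parallel to $A$. For any field $E$ of the scheme, it therefore contains all derivatives $(v\cdot\nabla)^jE$. By Taylor expansion and analyticity, it contains $E(\cdot-v)$ for small $v$. The claim now applies to a disc through any charge of $E$. □

Call a point *good* if some $r$ brackets are defined and independent there. Near a good point, they span an involutive distribution that contains every radial field of Lemma B.2. Their flows preserve $\Omega$, so by Frobenius' theorem $\Omega$ is locally a union of leaves. Therefore:

(★★) On a segment of good points directed towards a charge, membership in $\Omega$ is constant.

**Lemma B.3.** *The points that are not good lie in finitely many Nash pieces. Each piece has dimension at most $n-2$, or is a hypersurface to which all fields of the scheme are tangent.*

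*Proof.* The set $\mathcal Z$ where $\omega$ is zero or undefined is semialgebraic and has dimension less than $n$. Partition it into Nash pieces. Suppose that a field $E$ of the scheme is not tangent to a hypersurface piece $\Sigma$.

Choose $x\in\Sigma$ at which $E$ is transversal, $\omega$ is defined, and $\mathcal Z$ coincides locally with $\Sigma$. The flow of $E$ moves $x$ out of $\mathcal Z$. By analyticity, some Lie derivative $\mathcal L_E^j\omega$ is nonzero at $x$. This derivative is a sum of wedges of $r$ brackets, so one such wedge is nonzero at $x$. It is then defined and nonzero on $\Sigma$ outside a semialgebraic set of dimension at most $n-2$. Replace $\Sigma$ by that set. □

### B.3 Proof of Theorem 3.4

**The group.** Let $M$ be the affine span of all charges of all systems in the scheme. Consider the hyperplanes whose reflections preserve every system. If $s\ge2$, discard those that contain $M$. Let $W$ be generated by the remaining reflections.

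The charges of finitely many systems span $M$, and $W$ permutes them. So $W$ acts on $M$ through a finite group. If $s=1$, then $\dim M\ge n-1$, and the kernel of this action has order at most two. If $s\ge2$, every retained mirror has its normal parallel to $M$, and the kernel is trivial. Thus $W$ is finite. Take one of its fixed points as the origin, and choose a chamber $K$ that meets $\Omega$.

**Every charge in $\overline K$ lies in $\overline\Omega$.** Let $y\in\overline K$ be a charge. Consider a hypersurface piece from Lemma B.3 that meets $K$. Its poles include $A$, so Lemma B.1 applies. If the piece is flat, the mirror principle shows that its hyperplane is one of the discarded ones. In either case, all its tangent hyperplanes contain $y$.

Radial projection from $y$ is therefore critical everywhere on the piece. By Sard's theorem, the points of $K$ that are not good project to a null set of directions. Choose $x\in\Omega\cap K$ in any other direction from $y$. The segment $(y,x]$ lies in $K$ and consists of good points. By (★★) it lies in $\Omega$, so $y\in\overline\Omega$.

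**The systems.** Each $\mu_{p,q}$ is $W$-invariant, and each orbit of its charges meets $\overline K$. By the previous step, the meeting point is $p$ for a positive orbit and $q$ for a negative one. Hence $p,q\in\overline K$, and there are exactly two orbits. Neutrality gives the stated formula.

Finally, let $s=1$. The plates lie in $\partial\Omega$, which is flow-invariant and has empty interior. All fields are therefore tangent to both plates away from the charges. By the mirror principle, the plates lie in mirrors of $W$, and hence in $\partial K$. □

## C PROOFS OF THE WIDTH BOUNDS

Let $A_0$ be the space of directions parallel to $A$. For a polynomial $f$, write $\bar f$ for its mean over the unit sphere of $\mathbb R^n$.

**Lemma C.1.** *If $f$ is homogeneous and $W$-invariant of degree less than $k$, then $f(v)=\bar f$ for every unit vector $v\in A_0$.*

*Proof.* An invariant harmonic $h$ of degree $1\le l<k$ is constant on $A$. For $p\in A$, the coefficient of $t^l$ in $h(p+tv)$ is $h(v)$, so $h(v)=0$. Now decompose $f=\sum_j\|x\|^{2j}h_j$ into homogeneous harmonics (Axler et al., 2001, Theorem 5.7). By uniqueness, each $h_j$ is invariant. Only a component of degree zero contributes to $f(v)$ or to $\bar f$. □

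**Proof of Theorem 3.6.**

**Part 1.** Let $K$ have $m$ walls, of which $j$ contain $A$. If $k\ge2$, all invariant linear forms vanish on $A_0$. So $A_0$ lies in the span of the $m$ wall normals. It is orthogonal to $j$ of them, and hence $m-j\ge D$.

Start from the stabilizer of $A$ and add the other $m-j$ wall reflections one at a time. Each addition strictly enlarges the group, so it at least doubles the order. Thus $A$ has at least $2^D$ copies. The same holds for $B$.

**Part 2.** Choose an irreducible factor or a fixed line, of dimension $m$. Since $k>2$, Lemma C.1 applies to the squared norm of the projection onto it. That projection is therefore injective on $A_0$, and $m\ge D\ge9$.

By §2.3, $W$ permutes some $N\le m+1\le n+1$ nonzero vectors $\ell_i$ up to sign. Let $a_i$ be their projections onto $A_0$. Apply Lemma C.1 to $\sum_i(\ell_i\cdot x)^{2t}$ and polarize. This gives

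$$\sum_{i=1}^Na_i^{\otimes2t}=c\,\mathbb E\,\eta^{\otimes2t},\qquad c>0,$$

where $\eta$ is uniform on the unit sphere of $A_0$.

If $N<\binom{D+t-1}{t}$, some nonzero form $g$ of degree $t$ on $A_0$ vanishes at every $a_i$. Pairing the identity with $g^2$ gives $0=c\,\mathbb E\,g(\eta)^2$, which is impossible.

**Part 3.** There is a nonzero invariant harmonic $h$ of degree between 1 and 4:

- If $\mathbb R^n$ splits into invariant subspaces of positive dimensions $n'$ and $n''$, take $\|x'\|^2/n'-\|x''\|^2/n''$.
- For $\mathsf A_n$, take $\sum_ix_i^3$. Its Laplacian is an invariant linear form, hence zero.
- For $\mathsf B_n$ and $\mathsf D_n$, take $\sum_ix_i^4-3\|x\|^4/(n+2)$.

Since $n>9$, this list is complete. If $k>8$, Lemma C.1 applies to both $h$ and $h^2$. It gives $h(v)=0$ and $h(v)^2=\overline{h^2}>0$, a contradiction. □

**Proof of Theorem 3.7.** A cone of dimension at least $D$ contains disjoint $D$-dimensional discs of any radius, so the size of the plates is no obstacle.

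**Part 1.** Take all sign changes in $\mathbb R^{D+1}$, with $A$ in the wall $x_2=0$ and $B$ in the wall $x_1=0$. Each plate has $2^D$ copies. There is no invariant linear form, and $x_1^2-x_2^2$ is not constant on $A$. So $k=2$, and Theorem 3.2 applies with $N=2$.

**Part 2.** Take $W=\mathsf B_{D+1}$, with the plates in walls. Its only invariants of degree 1, 2 or 3 are the multiples of $\|x\|^2$. Hence $k\ge4$.

**Parts 3 and 4.** Let $t\in\{2,3\}$, and let $d$ be the least power of 4 with $d\ge D$. Then $16\le d<4D$. We construct a $d$-dimensional subspace on which all invariant harmonics of $\mathsf B_n$ of degrees $1,\dots,2t+1$ vanish.

*Directions.* We need unit vectors $\eta_1,\dots,\eta_N\in\mathbb R^d$ with

$$\frac1N\sum_i\eta_i^{\otimes2j}=\mathbb E\,\eta^{\otimes2j},\qquad1\le j\le t,\tag{6}$$

where $\eta$ is uniform on the unit sphere of $\mathbb R^d$. Such finite sets exist for all $d$ and $t$ (Seymour & Zaslavsky, 1984), and necessarily $N\ge d$.

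For $t=2$ we can take $N=d(d+2)/2$. When $d$ is a power of 4, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ (Cameron & Seidel, 1973). For their union, the squared distance between the two sides of (6) at $j=2$ is

$$\frac1{N^2}\sum_{i,i'}(\eta_i\cdot\eta_{i'})^4-\frac3{d(d+2)}=\frac{3}{2N}-\frac3{d(d+2)}=0.$$

The case $j=1$ holds for each basis separately.

*Radii.* Put $n=tN$. Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $\beta=u_1^2+\dots+u_d^2$. Then $\beta$ has the Beta law with parameters $a=d/2$ and $b=(n-d)/2\ge a$. Its mean $m$, standard deviation $\varsigma$ and skewness $\gamma$ satisfy

$$\frac{\varsigma^2}{m^2}=\frac b{a(a+b+1)}\le\frac18,\qquad0\le\gamma=\frac{2(b-a)\sqrt{a+b+1}}{(a+b+2)\sqrt{ab}}\le\frac2{\sqrt a}\le\frac1{\sqrt2}.$$

So there are $t$ nonnegative numbers $\beta_l$ whose first $t$ empirical moments equal those of $\beta$. For $t=2$, take $m\pm\varsigma$. For $t=3$, take

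$$\beta_l=m+\sqrt2\,\varsigma\cos(\psi+2\pi l/3),\qquad\cos3\psi=\sqrt2\,\gamma.$$

*The subspace.* Define $J:\mathbb R^d\to\mathbb R^n$ by $(Jv)_{il}=\sqrt{\beta_l}\,\eta_i\cdot v$. The first $d$ coordinates of $u$ have the law of $\sqrt\beta\,\eta$, with $\beta$ and $\eta$ independent. For $1\le j\le t$, this gives

$$\sum_{i,l}(Jv)_{il}^{2j}=n\,\mathbb E[\beta^j]\,\mathbb E[(\eta\cdot v)^{2j}]=n\,\mathbb E[u_1^{2j}]\,\|v\|^{2j}.$$

The case $j=1$ shows that $J$ is an isometry. In general, on unit vectors of $L=J\mathbb R^d$, each power sum $\sum_i x_i^{2j}$ with $j\le t$ equals its spherical mean.

Since $t\le3$, every homogeneous $\mathsf B_n$-invariant of degree $1,\dots,2t+1$ is a linear combination of these power sums multiplied by powers of $\|x\|^2$. It too equals its spherical mean on unit vectors of $L$. The harmonic ones have mean zero, so they vanish on $L$.

Some closed chamber meets $L$ in a cone with nonempty interior in $L$. Place both plates there. Since $s=n-D\ge2$, this is a kaleidoscope, and $k\ge2t+2$. For $t=2$ we get $k\ge6$ with $n=d(d+2)\le16D^2$. For $t=3$ we get $k\ge8$, and Theorem 3.6 gives equality. □
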